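# Anchoring All but $k$ Jobs: Approximation Ratios Depending Only on $k$ for the Anchor-Robust Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** project scheduling, anchored decisions, path covering inequalities, approximation algorithms, time-cost tradeoff, length-bounded cuts.

## 1 Introduction

A project manager who announces starting times wants to keep them even if some jobs run late. When the deadline is too tight to guarantee all of them, some must be given up. The Anchor-Robust Project Scheduling Problem (AnchRob) of (Bendotti *et al.* 2019) formalizes this choice. It asks for a maximum-weight set of *anchored* jobs, whose starting times can be kept under every disruption in an uncertainty set. Equivalently, it minimizes the *loss*, which is the total weight of the non-anchored jobs.

Two MIP formulations were proposed in (Pass-Lanneau *et al.*), and the compact one was studied further in (Bendotti *et al.* 2021). The other is a hitting set formulation: every path that is too long must contain a non-anchored job. If all but $k$ jobs can be anchored, enumeration finds such a solution in time $n^{O(k)}$, where $n$ is the number of jobs. Can an efficient algorithm at least anchor all but $g(k)$ jobs, for some function $g$? For general hitting set problems it cannot, even in time $f(k)\,n^{O(1)}$, unless FPT = W[1] (Karthik *et al.* 2019). The two formulations do not answer the question either: their joint relaxation can have loss at most 2 when the optimal loss is linear in $n$ (Proposition 2).

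The same question arises for three older problems.

- For the deadline version of the discrete time-cost tradeoff problem, the known ratios grow with the durations (Skutella 1998) or with the depth of the project (Daboul *et al.* 2020).
- For length-bounded cuts, they grow with the length bound or with the graph (Baier *et al.* 2010). Finding a cut of size $k$ is W[1]-hard (Golovach and Thilikos 2011).
- For the removal of $k$ constraints from an inconsistent temporal network, exact algorithms and hardness results are given in (Dabrowski *et al.* 2022).

To our knowledge, no ratio depending on $k$ alone was known for any of these problems, even in time $f(k)\,n^{O(1)}$.

**Contributions.** We answer the question positively. As in (Pass-Lanneau *et al.*), the worst-case longest path values are part of the input, and nothing else about the uncertainty set is used. All ratios refer to the loss.

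Our main result is a *polynomial-time* algorithm with ratio $k^{O(\log k)}$, where $k$ is the number of positive-weight jobs left non-anchored by an optimal solution. The deadline is met exactly. The ratio does not depend on the number of jobs, the depth, the durations or the uncertainty set. For fixed $\gamma>0$, a ratio $k^{O(1/\gamma)}$ is obtained in time $n^{O(k^\gamma)}$ times a polynomial.

With arbitrary time lags, where the precedence graph may have cycles, we obtain ratio $2^{O(k^3)}$ in time $2^{O(k^4)}$ times a polynomial. The first two guarantees extend to the time-cost tradeoff problem and to length-bounded cuts in acyclic digraphs. The third extends to length-bounded cuts in all graphs and to temporal networks.

The main tool is a dichotomy for a path that is too long. Either its covering inequality can be restricted to a set of small weight, or a few deletions ensure that every remaining long path overlaps that set very little. We combine it with the weight doubling method of (Clarkson 1995) and (Brönnimann and Goodrich 1995), and with the guessing of a median, as in (Chekuri and Pál 2005). Discarding variables that cannot remove the excess length is in the spirit of knapsack-cover inequalities (Carr *et al.* 2000).

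## 2 The Anchor-Robust Project Scheduling Problem

Let $J$ be a set of $n$ jobs with processing times $p$. Let $G$ be an acyclic precedence graph on $\bar J=J\cup\{s,t\}$, with source $s$ and sink $t$. We write $i\prec j$ if $i\ne j$ and $G$ has an $i$–$j$ path. In $G(p)$, arc $(i,j)$ has length $p_i$, with $p_s=0$. A schedule of $G(p)$ is a vector $x$ with $x_s=0$ and $x_j-x_i\ge p_i$ on every arc. It is a *baseline schedule* if $x_t\le M$, where $M$ is the deadline.

Let $\Delta\subseteq\mathbb R_+^J$ be the uncertainty set. A set $H\subseteq J$ is *anchored* if there is a baseline schedule $x$ such that, for every $\delta\in\Delta$, some schedule of $G(p+\delta)$ agrees with $x$ on $H$. Let $L_0(i,j)$ be the length of a longest $i$–$j$ path in $G(p)$. Let $L_\Delta(i,j)$ be the maximum of the corresponding length in $G(p+\delta)$ over $\delta\in\Delta$. These values are given as input. All data are rational, hence integers after scaling, and $M\ge L_0(s,t)$.

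**Proposition 1.** *(Pass-Lanneau* et al.*), (Bendotti* et al. *2021) A set $H$ with incidence vector $h$, where $h_t=0$, is anchored iff every $s$–$t$ path $P$ in the transitive closure of $G$ satisfies*

$$\sum_{(i,j)\in P}\Big(L_0(i,j)+\big(L_\Delta(i,j)-L_0(i,j)\big)h_j\Big)\le M. \tag{1}$$

Inequalities (1) describe the projection of their compact formulation $\mathcal F_{zh}$. Their formulation $\mathcal F_h$ consists of the *path covering* inequalities $\sum_{j\in J\cap P}(1-h_j)\ge1$, for the paths $P$ that violate (1) when all jobs are anchored.

Job $j$ has weight $a_j\ge0$. Let $J^+=\{j:a_j>0\}$. The *loss* of $H$ is $\sum_{j\notin H}a_j$, and $H$ *misses* the jobs of $J^+\setminus H$. Subsets of anchored sets are anchored, so we may assume $H\subseteq J^+$.

Under *1-disruption uncertainty*, at most one job is delayed, by a fixed deviation. Already in this case, the relaxations say little about the loss.

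**Proposition 2.** *There are arbitrarily large instances with 1-disruption uncertainty and 0/1 weights whose optimal loss is at least $(n-1)/4$, although a fractional point of loss 2 satisfies both (1) and all path covering inequalities.*

*Proof.* Let $q\ge2$ be even. Take an initial job followed by $q$ stages in series, stage $i$ consisting of two parallel jobs $c_i$ and $d_i$. The jobs $d_i$ have processing time $q-1$, and the others have processing time 0. The jobs $c_i$ have weight 1, and the others have weight 0. The deviation is $q$, and $M=q(q-1)+q/2$.

If $m$ jobs $c_i$ are anchored, the path through them has length $q(q-1)+m$ in (1). So the loss is at least $q/2=(n-1)/4$.

Set $h=1-2/q$ on the jobs $c_i$ and $h=0$ elsewhere. Each stage contributes at most $q-1$ to (1). A path covering inequality involves either a job with $h_j=0$ or more than $q/2$ jobs $c_i$, so it holds too. ∎

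For integers $k,r\ge1$, let
$$\rho_r(k)=(8k)^{9(1+\lfloor\log_{r+1}k\rfloor)}.$$

**Theorem 1.** *Given an instance of (AnchRob) and integers $1\le k\le n$ and $r\ge1$, one can compute an anchored set whose loss is at most $\rho_r(k)$ times the loss of every anchored set that misses at most $k$ jobs. The running time is $n^{O(r)}$ times a polynomial in the input size.*

Taking $r=1$ and trying every $k$ gives the polynomial-time algorithm. Taking $r=\lceil k^\gamma\rceil$ gives ratio at most $(8k)^{9(1+1/\gamma)}$.

## 3 A vertex deletion problem

Let $D$ be an acyclic digraph with integer arc lengths $\ell$ and a set $C$ of *deletable* vertices. Its vertices are numbered $1,\dots,N$ in topological order, and an *interval* is a set of consecutive vertices. For $X\subseteq C$, let $\ell_X(u,v)$ be the length of a longest $u$–$v$ path avoiding $X$, or $-\infty$ if there is none.

Consider the $O(N^4)$ triples $(u,v,I)$ where $u<v$ and $I$ is a possibly empty interval strictly between $u$ and $v$. Define
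$$\mathrm{opt}_k(u,v,I)=\min\{\ell_F(u,v):F\subseteq C\cap I,\ |F|\le k\}.$$
A *$k$-table of width $S$* stores, for every such triple, a set $X\subseteq C\cap I$ with
$$|X|\le S\qquad\text{and}\qquad \ell_X(u,v)\le \mathrm{opt}_k(u,v,I).$$

**Theorem 2.** *For $1\le k\le N$ and $r\ge 1$, a $k$-table of width $\rho_r(k)$ can be computed in time $N^{O(r)}$ times a polynomial in the input size.*

Theorem 2 is proved in Section 4.

*Proof of Theorem 1.* Start from the transitive closure of $G$ with lengths $L_0$. For each $j\in J^+$, add a vertex $j^\circ$, an arc $(j^\circ,j)$ of length 0, and an arc $(i,j^\circ)$ of length $L_\Delta(i,j)$ for every $i\prec j$. The resulting digraph $D$ is acyclic. By Proposition 1, a set $H\subseteq J^+$ is anchored iff $\ell_X(s,t)\le M$ for $X=\{j^\circ:j\in J^+\setminus H\}$.

If $J^+$ is anchored, return it. Otherwise, for each positive job weight $\alpha$, compute a $k$-table with $C=\{j^\circ:a_j\le\alpha\}$. Take its entry for $s$, $t$ and all vertices between them. Return the best anchored set obtained in this way, or $\emptyset$ if there is none.

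Let $H^*$ be an anchored set that misses at most $k$ jobs, and let $\alpha$ be the largest weight it misses. The entry $X$ for this $\alpha$ satisfies $\ell_X(s,t)\le M$. It gives loss at most $\rho_r(k)\alpha$, while $H^*$ has loss at least $\alpha$. ∎

## 4 Algorithmic framework

Tables are built by repeating the following step.

**Proposition 3.** *Let $1\le k\le N$, $r\ge1$ and $\kappa=\lfloor k/(r+1)\rfloor$. From a $\kappa$-table of width $S\ge1$, a $k$-table of width $(8k)^9S$ can be computed in time $N^{O(r)}$ times a polynomial in the input size.*

### 4.1 Two elementary lemmas

The algorithm maintains weights on a set $U$ of at most $N$ vertices, all equal to 1 at the start. Other vertices have weight 0. The *share* $\omega(T)$ of a vertex set $T$ is its weight divided by the total weight. The first lemma is the usual analysis of weight doubling.

**Lemma 1.** *Let $F\subseteq U$ with $|F|\le k$. Suppose that we repeatedly double the weights in a set that meets $F$ and has share at most $1/(2k)$. Then there are at most $6k\ln N$ doublings.*

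*Proof.* After $m\ge1$ doublings, some vertex of $F$ has weight at least $2^{m/k}$, and the total weight is at most $Ne^{m/(2k)}$. Since $\ln2-1/2>1/6$, the bound follows. ∎

**Lemma 2.** *Let $c\ge 1$, and let some index intervals $[i,j]$, with $1\le i<j\le q$, be called rigid. One can find in polynomial time a family $\mathcal W$ of at most $q/c$ disjoint rigid intervals with the following property. Call an index free if $\mathcal W$ does not cover it. Then no rigid interval with two free ends contains more than $c$ free indices.*

*Proof.* By dynamic programming, choose disjoint rigid intervals maximizing $\sum_{[i,j]\in\mathcal W}(j-i+1-c)$. Each chosen interval has at least $c$ indices, so $|\mathcal W|\le q/c$. An interval with free ends contains every member of $\mathcal W$ that it meets. If it were rigid and had more than $c$ free indices, substituting it for those members would increase the sum. ∎

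### 4.2 Blocks and windows

Fix a triple $(u,v,I)$ with $U=C\cap I\neq\emptyset$, and an integer target $M$. Fix also a set $Z\subseteq U$ with $|Z|\le\min(r,k)$. A *$Z$-solution* is a set $F$ such that

- $Z\subseteq F\subseteq U$, $|F|\le k$ and $\ell_F(u,v)\le M$;
- every interval disjoint from $Z$ contains at most $\kappa$ vertices of $F$.

If $\mathrm{opt}_k(u,v,I)\le M$, then a $Z$-solution exists for some $Z$. Indeed, let $Z$ consist of every $(\kappa+1)$-th vertex of an optimal set. Then $|Z|\le r$, because $k<(r+1)(\kappa+1)$.

Set $c=16k$ and $g=2^{11}k^4$. Given the current weights, let $Y$ be the set of vertices $y$ with
$$\lfloor g\,\omega(\{1,\dots,y\})\rfloor>\lfloor g\,\omega(\{1,\dots,y-1\})\rfloor.$$
Then $Y\subseteq U$ and $|Y|\le g$. A *block* is a maximal interval disjoint from $Y\cup Z$. There are at most $2g$ blocks, and each has share at most $1/g$.

Let $Y\cup Z\subseteq X\subseteq U$ with $\ell_X(u,v)>M$. Let $P$ be a longest $u$–$v$ path avoiding $X$, and let $\Lambda=\ell(P)-M>0$. Let $B_1,\dots,B_q$ be the blocks met by $P$, in order. Denote by $u_i$ and $v_i$ the first and last vertices of $P$ in $B_i$.

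A *window* is an index interval $[i,j]$, with $i<j$, such that no vertex of $Z$ lies between $B_i$ and $B_j$. Let $I_{ij}$ be the part of $I$ strictly between these two blocks. Let $X_{ij}$ be the entry of the $\kappa$-table for $(u_i,v_j,I_{ij})$. The window is *reducible* if

$$\ell_{X_{ij}}(u_i,v_j)\le \ell(P[u_i,v_j])-\Lambda/k, \tag{2}$$

and *rigid* otherwise. The left-hand side is computed in $D$ with only $X_{ij}$ deleted.

Apply Lemma 2 to the rigid windows. Let $R$ be the set of vertices of $P$ in blocks of free index. Let $E$ be the union of the entire blocks $B_i$ and $B_j$ over all $[i,j]\in\mathcal W$. Then

$$\omega(E)\le 2\cdot\frac{2g}{c}\cdot\frac1g=\frac1{4k}. \tag{3}$$

### 4.3 A dichotomy for long paths

The next lemma replaces the covering inequality of $P$ by one on $R\cup E$. It is useful when $R$ has a small share.

**Lemma 3.** *Every $Z$-solution meets $R\cup E$.*

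*Proof.* Suppose that a $Z$-solution $F$ avoids $R\cup E$. Then every vertex of $F\cap P$ lies strictly between the end blocks of a window of $\mathcal W$. At most $k$ windows contain such a vertex. Let $[i,j]$ be one of them.

Since $F$ avoids $B_i$ and $B_j$, its vertices between $u_i$ and $v_j$ all lie in $I_{ij}$. There are at most $\kappa$ of them, because $I_{ij}$ avoids $Z$. A $u_i$–$v_j$ path only uses vertices between $u_i$ and $v_j$. As the window is rigid,
$$\ell_F(u_i,v_j)\ \ge\ \mathrm{opt}_\kappa(u_i,v_j,I_{ij})\ \ge\ \ell_{X_{ij}}(u_i,v_j)\ >\ \ell(P[u_i,v_j])-\Lambda/k.$$
So $P[u_i,v_j]$ can be replaced by a path avoiding $F$ that is shorter by less than $\Lambda/k$, if at all. The windows are disjoint, so all replacements can be made together. We obtain a $u$–$v$ path avoiding $F$ of length greater than $\ell(P)-\Lambda=M$, a contradiction. ∎

When $R$ has a large share, we delete more vertices. Let $X'$ be the union of $X$ and the sets $X_{ij}$ of all reducible windows.

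**Lemma 4.** *Every $u$–$v$ path $Q$ that avoids $X'$ and has $\ell(Q)>M$ satisfies $\omega(Q\cap R)\le33k^2/g$.*

*Proof.* Consider the free indices $i$ such that $Q\cap P\cap B_i\ne\emptyset$. The vertices of $Z$ divide them into at most $k+1$ classes. Within each class, form groups of $c+1$ successive such indices, leaving at most $c$ indices over.

Let $i$ and $j$ be the first and last indices of a group. Then $[i,j]$ is a window, and it is reducible by Lemma 2. Choose $y\in Q\cap P\cap B_i$ and $z\in Q\cap P\cap B_j$. The concatenation of $P[u_i,y]$, $Q[y,z]$ and $P[z,v_j]$ avoids $X_{ij}$, since its first and last parts lie in $B_i$ and $B_j$. By (2),
$$\ell(Q[y,z])\le\ell(P[y,z])-\Lambda/k.$$

Suppose there are at least $k$ groups. For each, replace $Q[y,z]$ by $P[y,z]$. The resulting path avoids $X$ and has length at least $\ell(Q)+\Lambda>\ell(P)$, contrary to the choice of $P$.

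So at most $(k-1)(c+1)+(k+1)c\le33k^2$ indices were considered. Each corresponds to a block of share at most $1/g$. ∎

### 4.4 The algorithm

For given $M$ and $Z$, start with unit weights on $U$. A *phase* computes $Y$ from the current weights, resets $X$ to $Y\cup Z$, and repeats the following steps.

1. If $\ell_X(u,v)\le M$, return $X$.
2. Compute $P$, $R$, $E$ and $X'$ as above.
3. If $\omega(R)\le1/(4k)$, double the weights in $R\cup E$ and start a new phase.
4. Otherwise replace $X$ by $X'$.

The algorithm fails as soon as the number of doublings exceeds $6k\ln N$.

*Proof of Proposition 3.* By (3), Lemma 3 and Lemma 1, the algorithm does not fail when a $Z$-solution exists.

Suppose that Step 4 is executed $8k$ times in one phase, with sets $R_1,\dots,R_{8k}$. Each has share greater than $1/(4k)$. By Lemma 4, any two intersect in a set of share at most $33k^2/g$. Hence
$$1\ \ge\ \omega(R_1\cup\dots\cup R_{8k})\ >\ 2-32k^2\cdot\frac{33k^2}{g}\ >\ 1,$$
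which is impossible. So every phase executes Step 4 fewer than $8k$ times, and the algorithm runs in polynomial time. There are at most $2g^2$ windows, so a returned set satisfies
$$|X|\le g+k+8k\cdot2g^2S\le(8k)^9S.$$

Run the algorithm for all choices of $Z$, of which there are at most $(N+1)^r$. This gives a test for $M$. It either returns such a set with $\ell_X(u,v)\le M$, or fails and proves that $\mathrm{opt}_k(u,v,I)>M$.

Let $\beta=1+\sum_e|\ell(e)|$. The test succeeds for $M=\beta$. If it succeeds for $M=-\beta$, the returned set destroys all $u$–$v$ paths and is a valid entry. Otherwise bisection, keeping a failing lower end and a successful upper end, finds an integer $M$ such that the test fails for $M-1$ and succeeds for $M$. Then $\ell_X(u,v)\le M\le\mathrm{opt}_k(u,v,I)$.

We do this for every triple, storing $\emptyset$ when $C\cap I=\emptyset$. ∎

*Proof of Theorem 2.* Empty entries form a 0-table of width 1. The map $k\mapsto\lfloor k/(r+1)\rfloor$ reaches 0 after $1+\lfloor\log_{r+1}k\rfloor$ steps. Apply Proposition 3 along this sequence, in reverse order. The factors in the width multiply. Each table is computed only once, so the running times add. ∎

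## 5 Arbitrary time lags

Now let $G$ be any digraph on $\bar J$. An arc $(i,j)$ imposes $x_j-x_i\ge p_{ij}$, where the time lag $p_{ij}$ has any sign and may depend on the scenario. We assume that a baseline schedule exists and that every scenario has a schedule. Anchored sets and the input values $L_\Delta(i,j)$ are defined as before.

**Theorem 3.** *Given such an instance and $k\ge1$, one can compute an anchored set whose loss is at most $2^{O(k^3)}$ times the loss of every anchored set that misses at most $k$ jobs. The running time is $2^{O(k^4)}$ times a polynomial in the input size.*

Without a topological order there are no tables, and we replace them by a recursive procedure. In this section no two deletable vertices are adjacent, which is ensured by subdividing arcs.

### 5.1 Separating two sets of vertices

Let $D$ be a digraph on $N$ vertices with rational arc costs $w\ge0$. Let $d_X(A,B)$ be the least cost of an $A$–$B$ path avoiding $X$, or $+\infty$ if there is none. Set $K=k^2+k+1$, $\theta=4^K$ and $b=2^K$.

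**Lemma 5.** *Let $A,B,U$ be disjoint vertex sets, with $U$ deletable, and let $\lambda>0$ be rational. There is an algorithm that either fails or returns $X\subseteq U$ with $|X|<(b+1)^k$ and $d_X(A,B)>\lambda$. It does not fail if some $F\subseteq U$ with $|F|\le k$ has $d_F(A,B)>\theta\lambda$. Its running time is $2^{O(k^4)}$ times a polynomial.*

*Proof.* An $A$–$B$ path is *proper* if it has no inner vertex in $A\cup B$. We use two mutually recursive procedures. The values $K$ and $b$ stay fixed, while the budget $k$ may decrease.

$\mathrm{Sep}(D,A,B,U,k,\lambda)$ returns $\emptyset$ if $d_\emptyset(A,B)>\lambda$. Otherwise it fails if $k=0$. If $k\ge1$, it picks a proper $A$–$B$ path $P$ with $w(P)\le\lambda$ and runs $\mathrm{Search}(D,A,B,U,k,\lambda,P,k)$.

$\mathrm{Search}(D,A,B,U,k,\lambda,P,j)$ fails if $j=0$. If $|U\cap P|\le b$, it deletes $U\cap P$, calls Sep with budget $k-1$, and adds $U\cap P$ to the result.

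Otherwise it cuts $P$ at vertices $z_0,\dots,z_b\notin U$, where $z_0$ and $z_b$ are the ends of $P$. The pieces $P_i=P[z_{i-1},z_i]$ are chosen to contain between 1 and $\lceil|U\cap P|/b\rceil$ vertices of $U$ each. Let
$$A_i=A\cup P[z_0,z_{i-1}],\qquad B_i=B\cup P[z_i,z_b].$$
For each $i$, it calls $\mathrm{Sep}(D-(U\cap P_i),A_i,B_i,U\setminus P,k-1,2\lambda)$. Call $i$ *successful* if this call returns a set, and let $W$ be the union of the returned sets. For successful $i$, let $U_i$ consist of the vertices of $U$ that are inner vertices of a proper $A_i$–$B_i$ path of cost at most $\lambda$ in $D-W$.

The procedure then tries the following calls and returns any result obtained.

(a) For successful $i$, $\mathrm{Search}(D,A_i,B_i,U_i,k,\lambda,P_i,j)$.

(b) For successful $i$, $\mathrm{Sep}(D_i,A_i,B_i,U_i,k-1,\lambda)$, where $D_i=D-(U\setminus(A_i\cup B_i\cup U_i))$. The set $W$ is added to the result.

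(c) For $0<i<b$, two calls of Search with last argument $j-1$. One adds $z_i$ to $A$ and uses the path $P[z_i,z_b]$. The other adds $z_i$ to $B$ and uses $P[z_0,z_i]$.

*Validity.* Every result meets all $A$–$B$ paths of cost at most $\lambda$. Only (b) needs comment. Such a path, if it avoids $W$, contains a proper $A_i$–$B_i$ subpath, and this subpath lies in $D_i$ by the definition of $U_i$. The size bound $\sigma_k$ satisfies $\sigma_0=0$ and $\sigma_k\le(b+1)\sigma_{k-1}+b$. Hence $\sigma_k<(b+1)^k$.

*Success.* Give Sep the rank $\nu=k^2+k+1$ and Search the rank $\nu=k^2+j$. Every call lowers the rank except (a), which lowers $|U\cap P|$. We prove by induction that a call succeeds if there is a set $F\subseteq U$ with $|F|\le k$ such that

- for Sep, $d_F(A,B)>4^\nu\lambda$;
- for Search, $d_F(A,B)>4^\nu\lambda+w(P)$ and $|F\cap P|\le j$.

The claim for Sep follows from the claim for Search. In Search, $F$ must meet $P$, so $j\ge1$. If $|U\cap P|\le b$, the set $F\setminus P$ satisfies the condition for the next call. Assume now that $|U\cap P|>b$.

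Suppose that $F$ meets two pieces, and take $z_i$ between them. One of $d_F(A,z_i)$ and $d_F(z_i,B)$ is at least $d_F(A,B)/2>4^{\nu-1}\lambda+\lambda$. So one of the calls (c) succeeds.

Suppose instead that $F\cap P\subseteq P_i$. The rest of $P$ avoids $F$, so $d_F(A_i,B_i)>4^\nu\lambda+w(P_i)$. The set $F\setminus P$ shows that $i$ is successful. If $F\subseteq U_i$, then (a) succeeds. Otherwise (b) succeeds, using $F\cap U_i$.

*Running time.* A vertex $y$ belongs to at most two sets $U_i$. Indeed, suppose that $y\in U_i\cap U_{i''}$ and that $i'$ is successful, with $i<i'<i''$. Follow the path witnessing $y\in U_i$ up to $y$, then the path witnessing $y\in U_{i''}$. The first part avoids $B_i$ and the second avoids $A_{i''}$, so both avoid $P_{i'}$. We get an $A_{i'}$–$B_{i'}$ walk of cost at most $2\lambda$ that avoids $W$ and $P_{i'}$. This contradicts the success of $i'$.

Calls of type (a) are nested to depth at most $\log_bN$, and the sum of their values $|U|$ at most doubles from one depth to the next. Over a whole tree of such calls, this sum is therefore at most $2N^{1/K}|U|$, where $U$ is the set at the root. Each $U_i$ is nonempty, since it contains $U\cap P_i$. Each call makes at most $4b$ calls of lower rank.

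By induction, a call of rank $\nu$ generates at most $(10bN^{1/K})^\nu\max(|U|,1)$ calls. For $\nu=K$ this is $2^{O(k^4)}N^2$. ∎

### 5.2 Destroying positive cycles

**Theorem 4.** *Let $D$ be a digraph with integer arc lengths $\ell$ and deletable vertices $C$, and let $k\ge1$. In time $2^{O(k^4)}$ times a polynomial, one can either find $2^{O(k^3)}$ deletable vertices meeting all cycles of positive length, or conclude that no set of at most $k$ deletable vertices does so.*

*Proof.* We may assume that $D$ has a positive cycle and that every positive cycle meets $C$. Call $F\subseteq C$ a solution if $|F|\le k$ and $F$ meets all positive cycles. Set
$$c=32k,\qquad m=2^8k^3\theta,\qquad g=2^{11}k^3m^3,\qquad \eta=g/(16k^2).$$
We maintain weights on $C$ and stop after more than $6k\ln N$ doublings. A phase starts with $X$ equal to the set of vertices of share greater than $1/g$.

*One iteration.* If $D-X$ has no positive cycle, return $X$. Otherwise compute a cycle $P$ of $D-X$ maximizing $\mu=\ell(P)/\omega(P)$ among cycles of positive share. This takes polynomial time (Lawler 1976). If $\omega(P)\le1/(2k)$, double the weights on $P$ and start a new phase.

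Otherwise, note that the lengths $\ell(y,z)-\mu\,\omega(z)$ create no positive cycle in $D-X$. So there is a potential $\pi$ with
$$w(y,z):=\pi_z-\pi_y-\ell(y,z)+\mu\,\omega(z)\ge0$$
on all its arcs. Counting vertices with multiplicity, every closed walk $Q$ in $D-X$ satisfies

$$\ell(Q)=\mu\,\omega(Q)-w(Q). \tag{4}$$

In particular $w(P)=0$. Each cycle is read from an arbitrary fixed starting vertex. Partition the vertices of $P$ into $q\le2g$ consecutive segments $B_1,\dots,B_q$, each of share at most $2/g$.

A window is now an interval $[i,j]$ with $0<j-i<\eta$. For each window, apply Lemma 5 in $D-X$ to the sets $B_i$ and $B_j$, with $U=C\setminus(X\cup B_i\cup B_j)$ and $\lambda=\mu/(4k^2\theta)$. The window is reducible if a set $X_{ij}$ is returned, and rigid otherwise.

Apply Lemma 2. Let $R$ be the union of the free segments, and let $E$ be the union of the end segments of the windows in $\mathcal W$. Then $\omega(E)\le8/c=1/(4k)$. If $\omega(R)\le1/(4k)$, double the weights in $R\cup E$ and start a new phase. Otherwise add all sets $X_{ij}$ to $X$.

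*Every solution meets every doubled set.* This is clear for $P$. Suppose that a solution $F$ avoids $R\cup E$. Its vertices on $P$ lie strictly inside at most $k$ windows of $\mathcal W$. By Lemma 5, the end segments of each such window are joined by a path in $D-X-F$ of cost at most $\theta\lambda$. Reroute $P$ along these paths.

Each window has share at most $2\eta/g=1/(8k^2)$. So the resulting closed walk $Q$ avoids $F$ and satisfies
$$\omega(Q)>\frac1{2k}-\frac1{8k},\qquad w(Q)\le\frac{\mu}{4k}.$$
By (4) it has positive length, a contradiction. Hence, by Lemma 1, exceeding the limit on doublings proves that there is no solution.

*Overlap with a later cycle.* Let $Q$ be a positive cycle avoiding the enlarged set $X$. By (4), $w(Q)<\mu$. Consider vertices that appear in order on $Q$ and lie in free segments of strictly increasing index. Divide $\{1,\dots,q\}$ into at most $32k^2$ classes of at most $\eta$ consecutive indices. Within each class, form groups of $c+1$ successive such vertices.

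By Lemma 2, each group spans a reducible window, so the corresponding part of $Q$ costs more than $\lambda$. There are thus fewer than $4k^2\theta$ groups. The number of vertices considered is at most

$$4k^2\theta(c+1)+32k^2c\le m. \tag{5}$$

*Length of a phase.* Take three enlargements of $X$ in one phase, in chronological order, with cycles $P^1,P^2,P^3$ and sets $R^1,R^2,R^3$. Choose a maximal set $T\subseteq R^1\cap R^2\cap R^3$ whose vertices lie in distinct segments of $P^1$ and in distinct segments of $P^2$. By maximality, the intersection has share at most $4|T|/g$.

Suppose that $|T|>m^3$, and list $T$ along $P^3$. By (5) and the Erdős–Szekeres theorem, more than $m^2$ of these vertices appear in reverse order on $P^1$. For the same reason, more than $m$ of those also appear in reverse order on $P^2$. They then have the same order on $P^1$ and $P^2$, contradicting (5). So every triple intersection has share at most $4m^3/g$.

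Suppose that a phase has $12k$ enlargements. The shares of their sets $R$ sum to more than 3. Since $i\le2+\binom i3$ for every integer $i\ge0$, this sum is at most $2+\binom{12k}3\cdot4m^3/g<3$, a contradiction.

Thus a phase has fewer than $12k$ enlargements, and
$$|X|\le g+12k\cdot2g^2(b+1)^k=2^{O(k^3)}.$$
Lemma 5 is used $2^{O(k^2)}\log N$ times, which gives the running time. ∎

*Proof of Theorem 3.* In a feasible system of difference constraints, a partial schedule extends to a full one iff it respects all longest path values between its vertices (Dechter *et al.* 1991). Hence $H$ is anchored iff some baseline schedule satisfies $x_j-x_i\ge L_\Delta(i,j)$ for all distinct $i,j\in H\cup\{s\}$.

Take $G$ with its nominal lags and add an arc $(t,s)$ of length $-M$. For each $j\in J^+\cup\{s\}$, add a copy $j^\circ$, joined to $j$ by two opposite arcs of length 0. Add an arc $(i^\circ,j^\circ)$ of length $L_\Delta(i,j)$ whenever $G$ has an $i$–$j$ path and $i\neq j$.

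Then $H\subseteq J^+$ is anchored iff deleting the copies of $J^+\setminus H$ leaves no positive cycle. Apply Theorem 4 for each weight threshold $\alpha$, as in the proof of Theorem 1. ∎

## 6 Related problems and lower bounds

In the *deadline problem* of the discrete time-cost tradeoff, each activity has finitely many modes, each with a duration and a nonnegative cost. A deadline must be met at minimum cost. A *length-bounded cut* is a set of arcs, edges or vertices meeting all $s$–$t$ paths of length less than a bound $L$, for nonnegative lengths.

**Corollary 1.** *The guarantee of Theorem 1 holds for the deadline problem, where $k$ counts the activities not in their cheapest mode and $n$ is the total number of modes. It also holds for minimum-weight length-bounded cuts in acyclic digraphs, where $k$ is the size of the cut.*

*The guarantee of Theorem 3 holds for minimum-weight length-bounded cuts in directed and undirected graphs. It also holds for deleting a minimum-weight set of constraints to make a system of difference constraints feasible, where $k$ is the number of deleted constraints.*

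*Proof.* Remove dominated modes, so that an activity has durations $d_1<\dots<d_m$ and costs $c_1>\dots>c_m$. Represent it by a path $y_0,\dots,y_{m-1}$ of zero-length arcs and an end vertex $z$, with an arc $(y_{i-1},z)$ of length $d_i$ for each $i$. For $1\le i<m$, make $y_i$ deletable with weight $c_i-c_m$. If $y_i$ is the first deleted vertex, the activity lasts $d_i$. If none is deleted, it lasts $d_m$. Precedence constraints become arcs of length 0.

For cuts, negate the lengths and place a deletable vertex on each deletable arc or edge. In the acyclic case, with integer data, use the target $-L$. In the general case, add an arc $(t,s)$ of length $L$. Finally, a difference constraint is an arc with a deletable middle vertex.

In each case, apply Theorem 2 or Theorem 4 for every weight threshold. ∎

The following converse reduction shows that the dependence on $k$ cannot be expected to disappear.

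**Proposition 4.** *Under 1-disruption uncertainty, deciding whether some anchored set misses at most $k$ jobs is W[1]-hard for the parameter $k$. Assuming the Unique Games Conjecture, approximating the loss within any constant factor is NP-hard.*

*Proof.* Take an acyclic digraph as in Section 3, with weights on $C$ and a target $M$ for the paths from 1 to $N$. We may assume that every vertex lies on such a path and that $1,N\notin C$. Let $\beta>|M|+\sum_e|\ell(e)|$ be an integer.

Make each vertex a job of processing time 0. Subdivide each arc $(y,z)$ by a job of processing time $\ell(y,z)+2\beta(z-y)$, decreased by $\beta$ if $z\in C$. Only the jobs of $C$ have positive weight. The deviation is $\beta$, and the deadline is $M+2\beta(N-1)$.

By Proposition 1, a set $H\subseteq C$ is anchored iff $\ell(P)-\beta\,|P\cap(C\setminus H)|\le M$ for every path $P$ from 1 to $N$. This is equivalent to $\ell_{C\setminus H}(1,N)\le M$.

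By the reductions in Corollary 1, the two claims now follow from known results. Length-bounded cut is W[1]-hard in the cut size on acyclic digraphs (Golovach and Thilikos 2011). Under the conjecture, the deadline problem is NP-hard to approximate within any constant (Svensson 2012). ∎

The constants in our ratios are large, and the algorithms are not meant to compete with Branch-and-Cut in practice. We do not know whether a ratio polynomial in $k$ can be achieved in polynomial time.

## References

G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, M. Skutella, 2010, "Length-bounded cuts and flows", *ACM Transactions on Algorithms*, Vol. 7.

P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Pass-Lanneau, 2019, "The Anchor-Robust Project Scheduling Problem", *Preprint*, hal-02144834.

P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Pass-Lanneau, 2021, "Dominance-based linear formulation for the Anchor-Robust Project Scheduling Problem", arXiv:2106.12055.

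H. Brönnimann and M. T. Goodrich, 1995, "Almost optimal set covers in finite VC-dimension", *Discrete & Computational Geometry*, Vol. 14.

R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips, 2000, "Strengthening integrality gaps for capacitated network design and covering problems", *Proceedings of SODA*.

C. Chekuri and M. Pál, 2005, "A recursive greedy algorithm for walks in directed graphs", *Proceedings of FOCS*.

K. L. Clarkson, 1995, "Las Vegas algorithms for linear and integer programming when the dimension is small", *Journal of the ACM*, Vol. 42.

S. Daboul, S. Held, J. Vygen, 2020, "Approximating the discrete time-cost tradeoff problem with bounded depth", arXiv:2011.02446.

K. K. Dabrowski, P. Jonsson, S. Ordyniak, G. Osipov, 2022, "Resolving inconsistencies in simple temporal problems: a parameterized approach", *Proceedings of AAAI*.

R. Dechter, I. Meiri, J. Pearl, 1991, "Temporal constraint networks", *Artificial Intelligence*, Vol. 49.

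P. A. Golovach and D. M. Thilikos, 2011, "Paths of bounded length and their cuts: parameterized complexity and algorithms", *Discrete Optimization*, Vol. 8.

Karthik C. S., B. Laekhanukit, P. Manurangsi, 2019, "On the parameterized complexity of approximating dominating set", *Journal of the ACM*, Vol. 66.

E. L. Lawler, 1976, *Combinatorial Optimization: Networks and Matroids*, Holt, Rinehart and Winston.

A. Pass-Lanneau, P. Bendotti, Ph. Chrétienne, P. Fouilhoux, "Mixed-Integer Programming Formulations for the Anchor-Robust Project Scheduling Problem", *Extended abstract*.

M. Skutella, 1998, "Approximation algorithms for the discrete time-cost tradeoff problem", *Mathematics of Operations Research*, Vol. 23.

O. Svensson, 2012, "Hardness of vertex deletion and project scheduling", arXiv:1206.3408.
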